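# The Throughput Cost of Single-Hop Fairness Guarantees in Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair queueing bounds the difference between the normalized services of two backlogged agents by one maximum-size packet of each. Distributed algorithms meet this bound in single-hop networks up to an additive slack $\varepsilon$. We show that a small slack cannot be carried over to large multi-hop networks at high throughput, even if the bound is required only between neighbors and the scheduler is centralized and knows all future packets. We consider saturated agents that send indivisible packets in order, and we measure worst-case long-run throughput. Take unit weights and packets of length at most one. In a connected bipartite conflict graph whose longest path has $\lambda$ vertices, the optimal throughput per agent lies between $\varepsilon/2$ and $\varepsilon/2+1/\lambda$ for every $\varepsilon\le1/2$. With zero slack, it lies between $1/(\lambda+\chi)$ and $1/\lambda$ in every connected graph of chromatic number $\chi$, and a line or grid carries exactly as much traffic as a single-hop network. The loss persists with equal-size packets: on an $N$-agent grid with generic, nearly equal weights, the optimal zero-slack throughput is $(1+o(1))\ln\ln N/\ln N$.

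## 1 Introduction

Agents that exchange information over a shared medium have to take turns. In real-time applications, each agent needs its share over short intervals as well as on average. The standard guarantee is that of Self-Clocked Fair Queueing (SCFQ) (Golestani 1994): over any interval, the normalized services of two backlogged agents differ by at most one normalized maximum-size packet of each. Raeis and Golestani (2021) obtain this guarantee, up to a small additive slack, with a distributed algorithm for single-hop networks, and they report high throughput.

Many multi-agent systems are larger than one radio range. Their capacity comes from spatial reuse, that is, from simultaneous transmissions by agents that do not interfere. We ask whether the single-hop guarantee can be kept between interfering agents without giving up this reuse. On a line or grid with equal weights, long-term fairness is no obstacle, since each agent can hold the medium half of the time. We show that the short-term guarantee is an obstacle, and we determine its cost.

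Let $\rho$ be the best long-run throughput per agent that can be guaranteed with slack $\varepsilon$ for all sequences of packet lengths. The agents are saturated, packets are indivisible and sent in order, and the conflict graph is connected. For unit weights and packets of length at most one, our results are as follows.

- **Small slack.** In a bipartite graph whose longest path has $\lambda$ vertices, $\varepsilon/2\le\rho\le\varepsilon/2+1/\lambda$ for $0\le\varepsilon\le1/2$. Large lines and grids thus retain, in the limit, exactly a fraction $\varepsilon$ of their capacity.
- **Zero slack.** In every graph, $\lambda\le1/\rho\le\lambda+\chi$, where $\chi$ is the chromatic number. If the graph has a Hamiltonian path, then $\rho=1/N$ for $N$ agents, so spatial reuse gains nothing.
- **Other topologies.** For $\varepsilon=1/m$ with $m$ a positive integer, one path parameter determines $\rho$ up to an absolute constant on all unit disk graphs and all planar graphs.

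The first two results have weighted versions. We also prove an asymptotically tight bound for equal-size packets on large grids with small slack and generic, nearly equal weights. All the impossibility results hold for centralized schedulers that know the entire traffic in advance.

### 1.1 A Brief Background on DSCFQ

In the Distributed SCFQ (DSCFQ) algorithm of Raeis and Golestani, an agent of weight $\phi_k$ counts down about $\alpha L/\phi_k$ idle slots before sending a packet of length $L$. Here $\alpha$ is a scaling factor, and rounding errors are carried over to the next packet. Their Theorem 1 bounds the normalized service disparity of two backlogged agents by

$$\frac{L_k^{\max}}{\phi_k}+\frac{L_j^{\max}}{\phi_j}+\frac2\alpha .$$

This is the SCFQ bound with slack $\varepsilon=2/\alpha$. Their proof uses the single-hop assumption to give all agents a common count of idle slots. Our results show that supplying a common clock, or any other information, would not suffice to extend the guarantee at high throughput.

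### 1.2 Related Work

The tension between fairness and spatial reuse is well known. Luo, Lu, and Bharghavan (2000) and Li (2005) give each flow a basic share and then seek to maximize reuse. The work closest to ours is that of Luo et al. (2001), whose local-minimum rule lets a flow transmit when its service tag is the smallest in its neighborhood. A chain of increasing tags can stall that rule, and such chains are the starting point of our construction. We show that they can be forced on every schedule that meets the disparity bound.

Weaker or different notions of fairness need not cost throughput. Van de Ven et al. (2010) equalize long-term throughputs in linear CSMA networks while approaching the largest possible common throughput. Jagabathula and Shah (2008) define packet-level fairness through ranked elections and obtain a throughput-optimal algorithm. In distributed computing, Barbosa and Gafni (1989) determine the concurrency of systems in which neighbors alternate strictly. There it depends on an initial orientation that the designer can choose well, whereas here the traffic forces bad orders.

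Our algorithms use familiar ingredients: the quanta of deficit round robin (Shreedhar and Varghese 1996), start-tag ordering (Goyal, Vin, and Cheng 1996), the pairing argument for next-fit packing (Johnson 1974), and the analysis of random priorities by Jones and Plassmann (1993). We know of no earlier tight bound on the throughput of all multi-hop schedules at or near the SCFQ disparity.

## 2 System Model and Problem Formulation

There are $N\ge2$ agents, which form the vertices of a connected *conflict graph* $G$. Adjacent agents are called *neighbors* and cannot transmit simultaneously. A single-hop network corresponds to a complete graph.

The transmission rate is one and all packet lengths lie in $(0,1]$. A packet of length one is *full*. Agent $k$ has weight $\phi_k>0$, and $\ell_k=1/\phi_k$ is the normalized size of its full packets. The extreme values of $\ell_k$ are $\ell_{\min}$ and $\ell_{\max}$.

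A *traffic* gives each agent an infinite queue of packets of infinite total length. A *schedule* transmits every packet without interruption, in queue order, starting at time zero or later. Let $w_k(t)$ be the amount that agent $k$ has sent by time $t$, including any partial packet, divided by $\phi_k$. Write $w_k(t_1,t_2)=w_k(t_2)-w_k(t_1)$.

The *start tag* $s_p$ and *finish tag* $f_p$ of a packet $p$ of agent $k$ are the values of $w_k$ when $p$ starts and ends. They are determined by the traffic and the weights.

**Definition 1.** For $\varepsilon\ge 0$, a schedule is *$\varepsilon$-fair* if, for all neighbors $k,j$ and all $t_1<t_2$,

$$|w_k(t_1,t_2)-w_j(t_1,t_2)|\le\ell_k+\ell_j+\varepsilon. \tag{1}$$

Summing (1) along a path, with $t_1=0$, shows that any two agents satisfy

$$|w_k(t)-w_j(t)|\le\Gamma:=N(2\ell_{\max}+\varepsilon). \tag{2}$$

Hence the *rate* $r=\liminf_{t\to\infty}w_k(t)/t$ and the *upper rate* $\bar r=\limsup_{t\to\infty}w_k(t)/t$ do not depend on $k$. The throughput of agent $k$ is $\phi_kr$.

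**Definition 2.** For given weights, the *fair capacity* is

$$\rho(G,\varepsilon)=\inf_{\text{traffic}}\ \sup_{\varepsilon\text{-fair schedules}} r .$$

Our goal is to determine $\rho(G,\varepsilon)$. We use the following parameters of $G$, where all paths are simple.

- $\chi$ is the chromatic number.
- $\lambda$ is the largest number of vertices on a path.
- $\mu_m$ is the largest number of vertices on a path that can be cut into at most $m$ consecutive segments, each of which is a clique.
- $K$ is the smallest number of *classes* in a partition of the vertices in which each class induces a disjoint union of cliques. This is the subchromatic number (Albertson et al. 1989).

As $m$ grows, $\mu_m$ increases from the clique number to $\lambda$. Coloring the classes separately, and cutting a path into $K$ pieces, give respectively

$$\chi\le K\mu_m,\qquad \mu_{Km}\le K\mu_m. \tag{3}$$

## 3 Two Scheduling Algorithms

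Both algorithms use a common clock and a fixed proper coloring with $\chi$ colors. The second also needs the tags of neighbors. We do not charge time for this signaling.

**Slotted algorithm.** Time is divided into frames $n=1,2,\dots$, each consisting of one slot of length one per color. In its slot of frame $n$, an agent sends packets back to back for as long as the next packet meets both of these conditions:

1. Its finish tag is at most $n\varepsilon$.
2. It fits in the rest of the slot.

**Two-phase algorithm.** Let $h=\ell_{\min}$, and number the agents class by class. Round $n=1,2,\dots$ has two phases.

1. The colors take turns. In its turn, an agent sends all its remaining packets with finish tag at most $nh$.
2. An agent that still has $w_k<nh$ is *pending*. The pending agents are ordered by their current value of $w_k$ if $\varepsilon=0$, and of $\lfloor w_k/\varepsilon\rfloor$ if $\varepsilon>0$. Ties go to the smaller index. Each pending agent sends one packet as soon as its pending neighbors that are earlier in this order have finished.

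## 4 Fairness and Rate Analysis of the Algorithms

**Theorem 1.** *The following hold for every traffic.*

*(a) If $0<\varepsilon\le\ell_{\min}/2$, the slotted algorithm is $\varepsilon$-fair and has rate $\varepsilon/\chi$.*

*(b) If $\varepsilon=0$, the two-phase algorithm is $0$-fair and has rate at least $\ell_{\min}/(\lambda+\chi)$.*

*(c) For unit weights and $\varepsilon=1/m$, with $m$ a positive integer, the two-phase algorithm is $\varepsilon$-fair and has rate at least $1/(2K\mu_m)$.*

The proof rests on one lemma for each algorithm.

**Lemma 1.** *Let $0<\varepsilon\le\ell_{\min}/2$, and let $x_n$ be the value of $w_k$ after the $n$th slot of agent $k$ in the slotted algorithm. Then $n\varepsilon-\ell_k\le x_n\le n\varepsilon$.*

*Proof.* The upper bound is condition 1. Call slot $n$ *complete* if the packet at the head of the queue after this slot has finish tag greater than $n\varepsilon$. We regard the initial state as a complete slot $0$. A packet adds at most $\ell_k$ to $w_k$, so a complete slot satisfies $x_n>n\varepsilon-\ell_k$.

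An incomplete slot ends because the next packet does not fit. Every packet fits in an empty slot, so an incomplete slot carries at least one packet. Two consecutive incomplete slots carry total length greater than one, because the second carries the packet that did not fit in the first.

Now let slot $n$ be incomplete, and let slot $n-d$ be the last complete slot before it. The first packet of slot $n-d+1$ has finish tag greater than $(n-d)\varepsilon$. Pairing the remaining $d-1$ slots gives

$$x_n>(n-d)\varepsilon+\Big\lfloor\frac{d-1}2\Big\rfloor\ell_k\ \ge\ (n-d)\varepsilon+\frac{d\ell_k}2-\ell_k\ \ge\ n\varepsilon-\ell_k. \qquad\square$$

**Lemma 2.** *In the two-phase algorithm, every agent has $w_k\ge nh$ after round $n$. At all times, neighbors $k<j$ satisfy*

$$-\ell_j\le w_k-w_j\le\ell_k+\varepsilon .$$

*Proof.* After phase 1, the next packet of each agent has finish tag greater than $nh$. Every agent with $w_k<nh$ sends this packet in phase 2, which proves the first claim.

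For neighbors $u,v$, the difference $w_u-w_v$ starts at zero and increases only while $u$ transmits. If $u$ transmits in phase 1, then $w_u\le nh$ and $w_v\ge(n-1)h$, so the difference is at most $h\le\ell_u$.

Suppose that $u$ transmits a packet with start tag $s<nh$ in phase 2, so that $w_u\le s+\ell_u$. If $v$ is not pending, or has already finished, then $w_v\ge nh>s$. Otherwise $v$ comes after $u$ in the order. This gives $w_v\ge s$ if $v<u$, and $w_v\ge s-\varepsilon$ if $v>u$. Both inequalities follow. $\square$

*Proof of Theorem 1.* Condition (1) says that $w_k-w_j$ stays in an interval of length $\ell_k+\ell_j+\varepsilon$.

(a) Let $k,j$ be neighbors, and let the slot of $k$ come first in a frame. When exactly $n$ slots of $k$ have started, at least $n-1$ slots of $j$ have ended. Lemma 1 then gives $w_k-w_j\le\ell_j+\varepsilon$. When exactly $n$ slots of $j$ have started, at least $n$ slots of $k$ have ended, so $w_j-w_k\le\ell_k$. This proves fairness. A frame lasts $\chi$, so Lemma 1 also gives the rate.

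(b) Fairness follows from Lemma 2. In phase 1, agent $k$ transmits for time at most $\phi_kh\le1$, so the phase lasts at most $\chi$. The duration of phase 2 is at most the largest number of vertices on a path of pending agents that is increasing in the order. Thus a round lasts at most $\chi+\lambda$, and Lemma 2 gives the rate.

(c) Fairness again follows from Lemma 2. Pending agents have $w_k\in[n-1,n)$, so $\lfloor mw_k\rfloor$ takes at most $m$ values. Along an increasing path, the pair $(\lfloor mw_k\rfloor,\ \text{class of }k)$ is lexicographically nondecreasing. The path therefore splits into at most $Km$ segments on which this pair is constant. Each segment is connected and lies in one class, so it is a clique. By (3), a round lasts at most $\chi+\mu_{Km}\le2K\mu_m$. $\square$

For unit weights and any $\varepsilon>0$, one can instead use slots of length $1+\varepsilon$. By induction every slot is then complete, so the schedule is $\varepsilon$-fair and has rate $\varepsilon/(\chi(1+\varepsilon))$. On a bipartite graph this tends to the maximum possible rate $1/2$ as $\varepsilon\to\infty$. On these graphs, the losses proved next are therefore due to the short-term guarantee alone.

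## 5 Throughput Analysis of Arbitrary Fair Schedules

**Theorem 2.** *For every choice of weights there is one traffic on which, for every connected $G$ and every $\varepsilon\ge0$, every $\varepsilon$-fair schedule satisfies*

$$r\le\frac\varepsilon2+\frac{\ell_{\max}}\lambda .$$

*For unit weights and $\varepsilon=1/m$, with $m$ a positive integer, every such schedule also satisfies $r\le4/\mu_m$.*

To see the idea, take unit weights and suppose that neighbors always satisfy $|w_k-w_j|\le1+\varepsilon/2$. Give the agents on a path full packets whose start tags increase in steps slightly larger than $\varepsilon/2$. These packets must be sent one after another. Sweeping back and forth along the path prevents successive sweeps from overlapping in time.

The difficulty is that (1) fixes only the length of the interval containing $w_k-w_j$. A schedule may position this interval differently on each edge, after seeing the traffic. The following quantities record its choices.

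**Definition 3.** For an $\varepsilon$-fair schedule and an ordered pair of neighbors $(k,j)$, the *threshold* is

$$c_{kj}=\sup_{t\ge0}\big(w_j(t)-w_k(t)\big)-\ell_j .$$

We say that packet $p$ *precedes* packet $q$ if $p$ ends no later than $q$ starts.

**Lemma 3.** *Every $\varepsilon$-fair schedule of any traffic has the following properties.*

*(i) For neighbors $k,j$, we have $c_{kj}+c_{jk}\le\varepsilon$ and $|c_{kj}|\le\ell_{\max}+\varepsilon$.*

*(ii) Let $p$ be a packet of $k$, and let $q$ be a full packet of a neighbor $j$. If $s_q-s_p>c_{kj}$, then $p$ precedes $q$.*

*(iii) For any two packets, if $s_q>f_p+\Gamma$, then $p$ precedes $q$.*

*Proof.* The suprema of $w_j-w_k$ and $w_k-w_j$ are nonnegative. By (1), their sum is at most $\ell_k+\ell_j+\varepsilon$. This gives (i).

In (ii), the two packets cannot overlap. If $q$ came first, then at its end we would have $w_j-w_k\ge s_q+\ell_j-s_p>c_{kj}+\ell_j$, contradicting Definition 3.

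In (iii), when $q$ starts, the owner of $p$ has normalized service at least $s_q-\Gamma>f_p$ by (2). $\square$

We now construct the traffic of Theorem 2.

**Definition 4.** A *pattern* consists of a rational period $P>0$ and, for each agent $k$, a finite and possibly empty set $Y_k$ of nonnegative rationals. We require that the numbers $y+iP$, for distinct pairs $(y,i)\in Y_k\times\mathbb Z_{\ge0}$, be at least $\ell_k$ apart.

There are countably many patterns. List them so that each occurs infinitely often. The $e$th entry defines *epoch* $e$, which begins at tag $\tau_e$, with $\tau_1=0$, and has $R_e=\lceil e(\tau_e+1)\rceil$ laps. In this epoch, agent $k$ has a full packet at each start tag

$$\tau_e+iP+y,\qquad 0\le i<R_e,\quad y\in Y_k .$$

Choose $\tau_{e+1}$ larger than $\tau_e+1$ and than all finish tags used so far. The prescribed packets of each agent occupy nonoverlapping tag intervals. Fill each remaining gap with finitely many packets of length at most one. We call the result the *universal traffic*. It depends only on the weights.

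The next lemma shows that, on this traffic, the thresholds must come from one offset per agent, up to an error of $\varepsilon$.

**Lemma 4.** *For every $\varepsilon$-fair schedule of the universal traffic, there are numbers $\pi_k\ge0$ such that $b_{kj}:=c_{kj}+\pi_k-\pi_j$ satisfies, for all neighbors $k,j$,*

$$b_{kj}\ge0,\qquad b_{kj}+b_{jk}\le\varepsilon .$$

*Proof.* Replace each edge by two arcs, and give arc $(k,j)$ length $c_{kj}$. Suppose that a simple directed cycle $k_0,\dots,k_{n-1},k_n=k_0$, with $n\ge2$, has negative length. Then there are numbers $y_0,\dots,y_{n-1},y_n=y_0$ with $y_{i+1}-y_i>c_{k_ik_{i+1}}$ for all $i$. After a common shift and a small perturbation, they are nonnegative rationals.

The sets $Y_{k_i}=\{y_i\}$, with all other sets empty and a large period, form a pattern. Consider one lap of an epoch with this pattern. By Lemma 3(ii), the packet of $k_i$ precedes that of $k_{i+1}$ for every $i$. This is impossible around a cycle.

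So there is no negative cycle. Let $\pi_k$ be the shortest-path distance from a fixed vertex to $k$, plus a common constant that makes all these values nonnegative. Then $\pi_j\le\pi_k+c_{kj}$, which is the first inequality. The second is Lemma 3(i). $\square$

**Lemma 5.** *Let $A_1,\dots,A_n$ be disjoint nonempty cliques, with $S$ agents in total, such that each $A_i\cup A_{i+1}$ is a clique. Every $\varepsilon$-fair schedule of the universal traffic satisfies*

$$r\le\frac{\ell_{\max}+(n-1)\varepsilon}{S}.$$

*If all the $A_i$ are singletons, $\varepsilon$ can be replaced by $\varepsilon/2$ in this bound.*

*Proof.* Let $\beta_i^+$ and $\beta_i^-$ be the maxima of $b_{kj}$ and of $b_{jk}$, respectively, over $k\in A_i$ and $j\in A_{i+1}$. By Lemma 4, both lie in $[0,\varepsilon]$. For singletons, their sum is at most $\varepsilon$.

Fix $\delta>0$. Define forward levels $z_i$, backward levels $z_i'$ and a period $P$ by

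$$\begin{aligned}
z_1&=0, & z_{i+1}&=z_i+\beta_i^++\delta,\\
z_n'&=z_n+\ell_{\max}+\delta, & z_i'&=z_{i+1}'+\beta_i^-+\delta,
\end{aligned}$$

$$P=z_1'+\ell_{\max}+\delta=2\ell_{\max}+\sum_{i<n}(\beta_i^++\beta_i^-)+2n\delta. \tag{4}$$

Give agent $k\in A_i$ the two tags $y_k=\pi_k+z_i$ and $y_k'=\pi_k+z_i'$. Since $\beta_i^\pm\ge0$,

$$y_k'-y_k>\ell_k,\qquad y_k+P-y_k'>\ell_k. \tag{5}$$

For $k\in A_i$ and $j\in A_{i+1}$, the definition of $b$ gives

$$y_j-y_k>c_{kj},\qquad y_k'-y_j'>c_{jk}. \tag{6}$$

These inequalities are strict. We may therefore perturb the tags and the period to nonnegative rationals, preserving (5) and (6) and changing $P$ by at most $\delta$. By (5), the result is a pattern.

An epoch $e$ with this pattern has $2R_eS$ prescribed full packets. Group them into successive visits to

$$A_1,A_2,\dots,A_n,\ A_n,\dots,A_2,A_1,\ A_1,A_2,\dots$$

Merge consecutive visits to the same set into one block, and let every other visit be a block by itself. Packets in one block cannot overlap, because their owners form a clique.

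By (6) and Lemma 3(ii), every packet in the last visit of a block precedes every packet in the first visit of the next block. Each agent sends its own packets in order, so every packet of a block precedes every packet of the next block. Hence no two of the $2R_eS$ packets overlap.

The last of them thus ends at a time $t_e\ge2R_eS$. Its finish tag is at most $\tau_e+R_eP+O(1)$, where the constant does not depend on $e$. By (2), every agent satisfies

$$\frac{w_k(t_e)}{t_e}\le\frac{\tau_e+R_eP+O(1)}{2R_eS}.$$

The pattern occurs in infinitely many epochs, $R_e\to\infty$, and $\tau_e/R_e\to0$. Therefore $r\le P/(2S)$. Substituting (4) and letting $\delta\to0$ proves both claims. $\square$

*Proof of Theorem 2.* For the first bound, apply Lemma 5 to the vertices of a longest path, taken as singletons.

For the second, take a path attaining $\mu_m$. Split each of its clique segments into its first vertex, its interior and its last vertex. Omit empty interiors, and use a one-vertex segment only once. This gives at most $3m$ sets that satisfy the hypothesis of Lemma 5. Hence $r\le(1+3m\varepsilon)/\mu_m=4/\mu_m$. $\square$

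Together, Theorems 1 and 2 give the following bounds on the fair capacity.

**Corollary 1.** *Let $G$ be connected.*

*(a) If $G$ is bipartite and $0\le\varepsilon\le\ell_{\min}/2$, then for arbitrary weights*

$$\frac\varepsilon2\le\rho(G,\varepsilon)\le\frac\varepsilon2+\frac{\ell_{\max}}\lambda .$$

*(b) For arbitrary weights, $\ell_{\min}/(\lambda+\chi)\le\rho(G,0)\le\ell_{\max}/\lambda$. For unit weights, if $G$ has a Hamiltonian path, then $\rho(G,0)=1/N$.*

*(c) For unit weights and every positive integer $m$,*

$$\frac1{2K\mu_m}\le\rho(G,1/m)\le\frac4{\mu_m}.$$

*Proof.* Only the inequality $\rho(G,0)\ge1/N$ in (b) remains. Send one packet at a time, always from an agent with the least service. Then $|w_k-w_j|\le1$ for all pairs and $\sum_kw_k(t)=t$. This schedule is $0$-fair and has rate $1/N$. $\square$

Part (a) can be read directly in terms of DSCFQ. Put $\varepsilon=2/\alpha$, and let $B_k=\alpha\ell_k$ be the nominal backoff of a full packet of agent $k$. Suppose that $B_k\ge4$ for all $k$. In a bipartite network with $\lambda\gg\max_kB_k$, the best throughput that agent $k$ can be guaranteed under the DSCFQ disparity bound is $(1+o(1))/B_k$. For example, with equal weights and $B_k=40$, an agent in a large grid can be guaranteed about $2.5\%$ of the time, against a long-term fair share of $50\%$.

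Part (c) is tight up to a constant whenever $K$ is bounded. Planar graphs have $K\le\chi\le4$. Unit disk graphs have $K\le9$: tile the plane by squares of side $2/3$, and classify the squares by their two indices modulo $3$. A line in which each agent blocks $d$ agents on either side has $K\le2$ and $\mu_m=\min\{N,m(d+1)\}$. In a single-hop network, $\mu_m=N$ for every $m$, so the loss does not appear there.

## 6 Packets of Equal Size

The universal traffic is nonstationary and contains very short packets, and Theorem 2 bounds only the limit inferior of the throughput. We now show that a loss occurs without any of these features. In this section all packets are full, and small differences between the weights produce the harmful tag configurations.

**Theorem 3.** *Let $G$ be the $\sqrt N\times\sqrt N$ grid, let all packets be full, and let $0\le\varepsilon\le1/4$. Suppose that $1\le\ell_k\le1+N^{-3}$ for all $k$, and that the weights $\phi_k$ are linearly independent over $\mathbb Q$. Put*

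$$a=\max\Big\{\frac\varepsilon2,\ \frac{\ln\ln N}{\ln N}\Big\}.$$

*Then some $\varepsilon$-fair schedule has $r\ge(1-o(1))\,a$, and every $\varepsilon$-fair schedule has*

$$\bar r\le(1+o(1))\frac a{1-2a}.$$

*The $o(1)$ terms tend to zero as $N\to\infty$, uniformly in $\varepsilon$ and the weights.*

Almost every weight vector in this range satisfies the independence condition. The two bounds agree asymptotically when $N\to\infty$ and $\varepsilon\to0$.

We use the Kronecker–Weyl theorem (Weyl 1916) in the following form. If $\phi_1,\dots,\phi_N$ are linearly independent over $\mathbb Q$ and $I_1,\dots,I_N$ are arcs of $\mathbb R/\mathbb Z$, then the set of real $\tau\ge0$ with $\phi_k\tau\bmod1\in I_k$ for all $k$ has density $\prod_k|I_k|$.

**Lemma 6.** *Under the hypotheses of Theorem 3, every $\varepsilon$-fair schedule has $\bar r\le(1+o(1))\,a/(1-2a)$.*

*Proof.* Assume throughout that $N$ is sufficiently large. Let $\gamma=(\ln\ln N)^{-1/2}$, let $\kappa$ be the largest even integer not exceeding $(1-\gamma)/a$, and let $g=\gamma/\kappa$. Then

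$$4\le\kappa\le(1-\gamma)\frac{\ln N}{\ln\ln N},\qquad \frac{\kappa\varepsilon}2\le1-\kappa g,\qquad \frac8g\le\ln N. \tag{7}$$

*Cycles.* The grid contains $M\ge N/(2\kappa)$ disjoint blocks of size $2\times(\kappa/2)$. Each has a spanning cycle of length $\kappa$. By Lemma 3(i), each cycle has an orientation $k_0,\dots,k_{\kappa-1},k_\kappa=k_0$ along which the thresholds sum to at most $\kappa\varepsilon/2$.

For each cycle, set $y_0=0$ and $y_\kappa=1$, and set $y_{i+1}=y_i+c_{k_ik_{i+1}}+g$ for $0\le i\le\kappa-2$. By (7) and Lemma 3(i),

$$y_{i+1}-y_i\ge c_{k_ik_{i+1}}+g,\qquad |y_i|\le3\kappa\qquad(0\le i<\kappa). \tag{8}$$

*Alignment.* For $\tau\ge3\kappa$, call the cycle *aligned at $\tau$* if each $k_i$, $0\le i<\kappa$, has a packet with start tag in $[\tau+y_i,\ \tau+y_i+g/4]$. Call $\tau$ *congested* if some cycle is aligned at $\tau$.

The start tags of agent $k$ are the nonnegative multiples of $\ell_k$. Its alignment condition therefore says that $\phi_k\tau\bmod1$ lies in a fixed arc of length $\phi_kg/4\ge g/8$. By (7), $(g/8)^\kappa\ge N^{\gamma-1}$. The cycles are disjoint, so the Kronecker–Weyl theorem shows that the uncongested values have density at most

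$$\big(1-(g/8)^\kappa\big)^M\le\eta:=\exp\big(-N^\gamma/(2\kappa)\big)=o(1).$$

*Cost of one congested value.* Let $R=N^2$, and suppose that a cycle is aligned at $\tau$. For each of its agents, take $R$ consecutive packets, numbered $0,\dots,R-1$, beginning with the one that witnesses the alignment. Since $R(\ell_k-1)\le1/N\le g/4$, packet $u$ of agent $k_i$ has its start tag in

$$[\tau+u+y_i,\ \tau+u+y_i+g/2].$$

By (8) and Lemma 3(ii), packet $u$ of $k_i$ precedes packet $u$ of $k_{i+1}$ for $i\le\kappa-2$. Because $y_\kappa=y_0+1$, packet $u$ of $k_{\kappa-1}$ also precedes packet $u+1$ of $k_0$ for $u<R-1$. Thus this *batch* of $\kappa R$ packets is sent without any overlap. All its start and finish tags lie in $[\tau-3\kappa,\ \tau+R+3\kappa+2]$.

*Adding the costs.* Let $H=R+4N$. We have $\Gamma\le3N$ and $6\kappa+2<N$. By Lemma 3(iii), batches belonging to congested values at least $H$ apart do not overlap in time, even when they lie on different cycles.

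For all large integers $J$, the congested values have measure at least $(1-2\eta)JH$ in $[H,(J+1)H)$. By averaging, there is a $\tau_0\in[H,2H)$ for which at least $(1-2\eta)J$ of the values $\tau_0+iH$, $0\le i<J$, are congested. The finish tags in their batches are smaller than $(J+2)H-\Gamma$. By (2), all these batches have ended once $w_k(t)\ge(J+2)H$. At any such time, $t\ge(1-2\eta)J\kappa R$.

For each large $t$, apply this with $J=\lfloor w_k(t)/H\rfloor-2$. Letting $t\to\infty$ gives

$$\bar r\le\frac{H}{(1-2\eta)\kappa R}=\frac{1+o(1)}\kappa .$$

Finally, $\kappa\ge(1-\gamma-2a)/a$ and $a\le1/8$, which proves the lemma. $\square$

**Lemma 7.** *Under the hypotheses of Theorem 3, some $0$-fair schedule has $r\ge(1-o(1))\ln\ln N/\ln N$.*

*Proof.* Choose independent offsets $\theta_k$, uniform in $[0,\ell_k)$. Give each packet $p$ of agent $k$ the *key* $s_p+\theta_k$. Almost surely, all keys are distinct.

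Round $n=0,1,\dots$ serves the packets with keys in $[n,n+1)$. Each agent has at most one such packet, since $\ell_k\ge1$. Within a round, a packet is sent as soon as all packets of neighbors with smaller keys have ended.

While $k$ sends a packet with key $x$, we have $w_k+\theta_k\le x+\ell_k$. For a neighbor $j$, the value $w_j+\theta_j$ is the key of its next packet, which exceeds $x$. Therefore

$$(w_k+\theta_k)-(w_j+\theta_j)\le\ell_k .$$

This also holds at time zero, and the left side increases only while $k$ transmits. So it holds at all times, in both directions on each edge, and the schedule is $0$-fair.

The duration $T_n$ of round $n$ is the largest number of vertices on a path whose keys lie in this round and increase along the path. The keys of agent $k$ are the nonnegative points of $\theta_k+\ell_k\mathbb Z$, a stationary point process of intensity $\phi_k\le1$. By independence, a given directed path on $u$ vertices has increasing keys in the round with probability at most $1/u!$. There are at most $N4^u$ such paths, so Stirling's formula gives

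$$\mathbb E\,T_n\le\sum_{u\ge1}\min\Big\{1,\frac{N4^u}{u!}\Big\}=(1+o(1))\frac{\ln N}{\ln\ln N}.$$

The sequence $(T_n)$ is bounded and stationary. By the ergodic theorem (Birkhoff 1931), its averages converge almost surely to a random variable with mean $\mathbb E\,T_0$. Fix offsets with distinct keys for which the limit is at most $\mathbb E\,T_0$. After $n$ rounds, every agent has $w_k\ge n-\ell_k$. Hence $r\ge1/\mathbb E\,T_0$. $\square$

*Proof of Theorem 3.* The upper bound is Lemma 6. For the lower bound, use the slotted algorithm of Theorem 1(a) if $a=\varepsilon/2$, and the schedule of Lemma 7 otherwise. $\square$

## 7 Conclusion

We studied how far the disparity guarantee of SCFQ and DSCFQ extends beyond a single hop. For unit weights and worst-case packet lengths, a slack $\varepsilon\le1/2$ leaves a bipartite network with a long path an asymptotic fraction $\varepsilon$ of its capacity, and a slotted algorithm attains this fraction. With zero slack, lines and grids lose all spatial reuse. On large grids with generic, nearly equal weights, equal-size packets do not remove the loss. A multi-hop protocol for such networks must therefore accept a slack comparable to a full packet if it is to guarantee a constant fraction of the capacity.

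Our bounds leave open the exact constant for graphs that are not bipartite, the exact curve for $\varepsilon>\ell_{\min}/2$, and whether $\rho(G,0)=1/\lambda$ for every connected graph with unit weights.
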